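\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\LOO}{\mathrm{LOO}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hl}{\hat\lambda}

\begin{document}
\title{\large\bf Cross-validation for hierarchical nonlocal priors in generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selection consistency for nonlocal priors has been proved when the scale hyperparameter follows a prescribed rate. Whether it survives when the hyperparameters are chosen by cross-validation was left open by Cao and Lee (2022). We answer this question for a class of high-dimensional generalized linear models with correlated Gaussian covariates. With the hierarchical product moment (hyper-pMOM) prior, ordinary $K$-fold cross-validation gives strong selection consistency, and so does leave-one-out cross-validation. If either the hyperprior or the nonlocal factor is removed, both procedures lose this property. Under $K$-fold tuning, the posterior probability of the true model then converges in distribution to a Bernoulli$(1/2)$ variable. These are cases of a necessary and sufficient condition: for a moment prior of order $r$ and a hyperprior with lower-tail index $a$, $K$-fold tuning is strongly consistent if and only if $a(r+1/2)>1$. We also show that a simple change of the validation score restores consistency for all these priors.
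\end{abstract}

\section{Introduction}

A Bayesian analysis of a sparse regression reports a set of variables together with a posterior probability that this set is correct. When there are many more covariates than observations, that probability is very sensitive to the scale of the prior on the coefficients. A basic requirement is \emph{strong selection consistency}, meaning that the posterior probability of the true model tends to one.

This paper concerns nonlocal priors \citep{JR10}, whose densities vanish when a coefficient is zero. The product moment (pMOM) prior of order $r$ has density proportional to
\[
\exp\Big(-\frac{\|\beta\|_2^2}{2\tau}\Big)\prod_j\beta_j^{2r}.
\]
Strong selection consistency for this and related priors was proved by \citet{JR12} and \citet{Shin}, with $\tau$ given. The hyper-pMOM prior puts an Inverse-Gamma$(\lambda_1,\lambda_2)$ distribution on $\tau$ \citep{Wu,CKG}. \citet{CL} proved its consistency in high-dimensional logistic regression when $\lambda_2^{r+1/2}$ has order $n^{-1/2}p^{2+\delta}$. The hierarchy thus moves the tuning problem from $\tau$ to $(\lambda_1,\lambda_2)$. \citet{CL} suggested choosing these by cross-validation, and they left the behavior of the resulting posterior as an open problem.

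Classical theory gives reason to expect a negative answer. In fixed dimension, leave-one-out and $K$-fold cross-validation overfit with positive limiting probability \citep{Shao,Zhang}, and Bayesian leave-one-out shares this weakness \citep{GW}.

We show that the answer is positive for the hyper-pMOM prior, with no modification of either procedure (Theorem \ref{thm:main}). The conclusion depends on both features of that prior. It fails for the pMOM prior without a hyperprior, for the Gaussian slab, and for the Gaussian slab with an Inverse-Gamma hyperprior. For these three priors, $K$-fold tuning finds the correct posterior mode, but the probability attached to the mode is near one for half of all data sets and near zero for the other half (Theorem \ref{thm:coin}). Leave-one-out tuning fails as well (Theorem \ref{thm:loo}). We locate the boundary between the two behaviors in a general class of hyperpriors, and we give a validation score that works on both sides of it (Theorem \ref{thm:avg}). The results cover logistic, probit and linear regression.

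Section \ref{sec:method} describes the models, priors and criteria. Section \ref{sec:main} states the results and compares them with earlier work. Section \ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material.

\section{Methodology}\label{sec:method}

\subsection{Variable Selection in Generalized Linear Models}

Let $(x_i,y_i)$, $1\le i\le n$, be independent and identically distributed, with $x_i\in\mathbb R^p$ and $p=p_n$. Given $x_i$, the response has density $f(y_i\mid x_i^\top\beta_0)$, where $f(y\mid\eta)=\exp\{g(y,\eta)\}$ is a fixed family. For $D\subseteq[n]=\{1,\dots,n\}$, write $L_D(\beta)=\sum_{i\in D}g(y_i,x_i^\top\beta)$. A model is a set $k\subseteq[p]$, outside which the coefficients vanish. The true model $t$ is the support of $\beta_0$, and $s=|t|$.

\subsection{Hierarchical Nonlocal Priors}

Fix an integer $r\ge0$, and put $\alpha=r+1/2$ and $c_r=\{2^\alpha\Gamma(\alpha)\}^{-1}$. We consider the prior
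\begin{align}
\pi(k)&\propto\one(|k|\le m_n),\nonumber\\
\pi(\beta_k\mid\tau,k)&=c_r^{|k|}\tau^{-\alpha|k|}\exp\Big(-\frac{\|\beta_k\|_2^2}{2\tau}\Big)\prod_{j\in k}\beta_j^{2r},\label{prior}\\
\tau&=\lambda T,\qquad T\sim H.\nonumber
\end{align}
The hyperparameters are the scale $\lambda>0$ and the distribution $H$, which ranges over a class $\mathcal H$. We say that $\mathcal H$ has \emph{index} $a\ge0$ if there are constants $0<c<C$ such that
\begin{equation}\label{index}
c\,x^a\le(\E_HT^{-x})^{1/x}\le C\,x^a\qquad\text{for all }x\ge1/2\text{ and }H\in\mathcal H.
\end{equation}
The index measures the mass of the hyperprior near zero. The choice $T\equiv1$, that is, no hyperprior, has index $0$. The Inverse-Gamma$(\lambda_1,1)$ laws, with $\lambda_1$ in a compact subset of $(0,\infty)$, have index $1$, because $\E T^{-x}=\Gamma(\lambda_1+x)/\Gamma(\lambda_1)$. Their $a$th powers have index $a$.

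With the Inverse-Gamma class and $r\ge1$, \eqref{prior} is the hyper-pMOM prior of \citet{CL} with identity scale matrix and $\lambda_2=\lambda$. The case $r=0$ gives local priors.

\subsection{Cross-Validation Criteria}

We suppress $H$ in the notation. Let $\Pi^0_\lambda$ be the posterior given all the data, with model probabilities $\pi_\lambda(k\mid y)$. For a fixed $K\ge2$, split $[n]$ into folds $D_1,\dots,D_K$ of equal size. Let $\Pi^v_\lambda$ be the posterior given the data outside $D_v$, and let $\bar\beta^v_\lambda$ be its mean. The usual criteria score either the posterior predictive density or the model-averaged estimate:
\[
\CV_K(\lambda)=-\sum_{v=1}^K\sum_{i\in D_v}\log\int f(y_i\mid x_i^\top\beta)\,d\Pi^v_\lambda,
\qquad
\CV_K^{\rm mean}(\lambda)=-\sum_{v=1}^KL_{D_v}(\bar\beta^v_\lambda).
\]
Bayesian leave-one-out cross-validation is $\CV_K$ with $K=n$. By Bayes' rule \citep{GDC,VGG}, it equals
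\[
\LOO(\lambda)=\sum_{i=1}^n\log\int f(y_i\mid x_i^\top\beta)^{-1}\,d\Pi^0_\lambda.
\]
We also study the posterior average of the held-out loss,
\[
\CV_K^{\rm avg}(\lambda)=-\sum_{v=1}^K\int L_{D_v}(\beta)\,d\Pi^v_\lambda.
\]
For each criterion, $\hl$ denotes any measurable choice of $(\lambda,H)\in\Lambda\times\mathcal H$ whose value is within $1/\log p$ of the infimum. In the hyper-pMOM case, this tunes both $\lambda_1$ and $\lambda_2$. Inference is then based on $\Pi^0_{\hl}$.

\section{Main Results}\label{sec:main}

We write $a_n\lesssim b_n$ for $a_n=O(b_n)$ and $a_n\ll b_n$ for $a_n=o(b_n)$. We write $a_n\asymp b_n$ if $a_n\lesssim b_n\lesssim a_n$. The following conditions are assumed throughout, with positive constants $c$ and $C$.

\medskip
\noindent{\bf Condition (A1)} $\log n\lesssim\log p\ll m_n$, $\ \log m_n\ll\log p$, and $(m_n\log p)^7\lesssim n$.

\noindent{\bf Condition (A2)} $x_i\sim N_p(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[c,C]$. The function $g$ is finite and three times continuously differentiable in $\eta$, with $0<-g''\le C$ and $|g'''|\le C$.

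\noindent{\bf Condition (A3)} $s\ge1$ is fixed, $\|\beta_0\|_2\le C$, and $\min_{j\in t}\beta_{0,j}^2\gg m_n\log p/n$.

\noindent{\bf Condition (A4)} $\mathcal H$ has index $a$, and $\Lambda=[\max(1,m_n^{a-1}),\,p^{m_n}]$.
\medskip

Condition (A1) admits polynomial and sub-exponential dimensions. For example, $m_n\asymp(\log p)^{8/7}$ allows $\log n\lesssim\log p\lesssim n^{1/15}$. Condition (A2) holds for logistic and probit regression, and for linear regression with known variance. It includes the isotropic and autoregressive designs simulated by \citet{CL}. Condition (A3) allows vanishing signals. For the hyper-pMOM prior, Condition (A4) lets $\lambda_2$ range from $1$ to beyond every fixed power of $p$.

\subsection{Model Selection Consistency}

\begin{theorem}[Strong selection consistency]\label{thm:main}
Suppose that $a(r+1/2)>1$. If $\hl$ is chosen by $\CV_K$, $\CV_K^{\rm mean}$ or $\LOO$, then
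\[
\pi_{\hl}(t\mid y)\overset{P}{\longrightarrow}1,\quad\text{as }n\to\infty.
\]
For $\LOO$, this remains true when the upper endpoint of $\Lambda$ is replaced by $\infty$.
\end{theorem}

The hyper-pMOM prior has $a=1$ and $r\ge1$, so Theorem \ref{thm:main} applies to it. The next theorem shows that the inequality on $(a,r)$ is also necessary for $K$-fold tuning. We assume $p\ge n^{r+1}$ so that $\Lambda$ contains scales at which the posterior overfits.

\begin{theorem}[Bernoulli limit]\label{thm:coin}
Suppose that $p\ge n^{r+1}$ and that $\hl$ is chosen by $\CV_K$ or $\CV_K^{\rm mean}$.
\begin{itemize}
\item[(i)] If $a(r+1/2)<1$, then
\[
\pi_{\hl}(t\mid y)\overset{d}{\longrightarrow}{\rm Bernoulli}(1/2),
\qquad\text{although}\qquad
\max_{k\ne t}\frac{\pi_{\hl}(k\mid y)}{\pi_{\hl}(t\mid y)}\overset{P}{\longrightarrow}0.
\]
\item[(ii)] If $a(r+1/2)=1$, then $\pi_{\hl}(t\mid y)$ does not converge to $1$ in probability.
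\end{itemize}
Hence strong selection consistency holds if and only if $a(r+1/2)>1$.
\end{theorem}

The limit in (i) does not depend on the number of folds, the link function, the covariance matrix or the signal strength. Passing to leave-one-out does not restore consistency.

\begin{theorem}[Failure of leave-one-out]\label{thm:loo}
Suppose that $p\ge n^{r+1}$, $a(r+1/2)<1$, and $\hl$ is chosen by $\LOO$. There is $c_0>0$ such that $\liminf_nP\{\pi_{\hl}(t\mid y)<\epsilon\}\ge c_0$ for every $\epsilon>0$.
\end{theorem}

Table \ref{tab} summarizes these results for four standard priors.

\begin{table}[h]
\centering
\caption{Limit of $\pi_{\hl}(t\mid y)$ when $p\ge n^{r+1}$.}\label{tab}
\begin{tabular}{lccll}
\toprule
Prior&$a$&$r$&$K$-fold&Leave-one-out\\ \midrule
Gaussian slab&0&0&Bernoulli$(1/2)$&not consistent\\
Gaussian slab, Inverse-Gamma scale&1&0&Bernoulli$(1/2)$&not consistent\\
pMOM&0&$\ge1$&Bernoulli$(1/2)$&not consistent\\
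Hyper-pMOM&1&$\ge1$&$1$&$1$\\ \bottomrule
\end{tabular}
\end{table}

We briefly explain the dichotomy. Suppose that posterior draws contain $\ell\lesssim\log p$ spurious variables. Different draws contain different ones, so the posterior mean moves by only about $\ell/\sqrt{\log p}$ standard errors. Held-out prediction therefore cannot reliably distinguish $\ell=0$ from $\ell\asymp\sqrt{\log p}$. The sign of a symmetric noise term decides between them.

The posterior odds of $\ell$ spurious variables against none behave like $(\theta\ell^{\gamma})^\ell$, where $\gamma=a(r+1/2)-1$ and $\theta$ decreases in $\lambda$. If $\gamma<0$, some scale produces $\ell\asymp\sqrt{\log p}$, and cross-validation picks such a scale half of the time. If $\gamma>0$, no scale does. The posterior then has either no spurious variables or a number comparable to $m_n$, and the second case visibly harms prediction.

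This explanation suggests scoring the posterior draws instead of their average. That works for every prior in the class.

\begin{theorem}[A consistent score for all indices]\label{thm:avg}
For all $a\ge0$ and $r\ge0$, if $\hl$ is chosen by $\CV_K^{\rm avg}$, then $\pi_{\hl}(t\mid y)\overset{P}{\longrightarrow}1$.
\end{theorem}

\subsection{Comparison with Existing Work}

The consistency theorems of \citet{JR12}, \citet{Shin}, \citet{CKG} and \citet{CL} use deterministic hyperparameter sequences. The same is true of the tuning parameters in the recent results for generalized linear models by \citet{LCM} and \citet{LL}. Those papers treat fixed designs, and several allow larger dimensions or growing sparsity. We do not improve on them in these respects. Our question requires two-sided control of the posterior at all scales simultaneously, including the scales at which it is inconsistent. The advantage of the hyper-pMOM prior over the pMOM prior was supported in \citet{CKG} and \citet{CL} by simulations. Table \ref{tab} gives a setting in which it can be proved.

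Among frequentist methods, cross-validation can be made selection consistent by using almost all the data for validation \citep{Shao,FY}, or by taking the smallest model in a confidence set \citep{Lei}. Theorem \ref{thm:main} uses neither device.

On the Bayesian side, \citet{Watanabe} analyzed cross-validated hyperparameters in regular models of fixed dimension, with predictive loss as the target. \citet{RAR} studied data-driven tempering of the likelihood. Closest in spirit to Theorem \ref{thm:coin} is the work of \citet{CM}. They showed that a spike and slab posterior tuned by marginal likelihood can be suboptimal even though its point estimates are optimal. Their result concerns estimation risk, and it is governed by the upper tail of the slab. We know of no earlier characterization of strong selection consistency for cross-validated posteriors.

Our proofs use several classical tools: truncation as in the weak law for the St.\ Petersburg game \citep{Feller}, inclusion probabilities for rejective sampling \citep{Hajek}, and Poisson limits for Gaussian exceedances \citep{LLR}. The limiting form of $\LOO$ is a version of the unbiased risk estimate of \citet{Stein}. We derive the versions that we need.

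\section{Discussion}\label{sec:disc}

We have shown that the lower tail of the hyperprior, together with the order of the moment prior, decides whether predictive tuning yields a strongly consistent posterior. The hyper-pMOM prior lies on the favorable side of the boundary. For priors on the other side, $\CV_K^{\rm avg}$ can be computed from the same posterior draws as $\CV_K$.

The results have several limits. We assume Gaussian covariates and fixed $s$. The bound on $g''$ excludes Poisson regression. The exponent $7$ in Condition (A1) comes from our method of proof and has not been optimized. The leave-one-out case with $a(r+1/2)=1$ is not settled here. The theorems concern the exact posterior, not its Laplace approximation. Finally, several error terms vanish only at a logarithmic rate in $p$, so the Bernoulli limit may be approached slowly.

\section*{Supplementary Material}

We first fix notation and describe a simpler posterior to which the problem reduces. The theorems are proved next. The lemmas follow them and do not depend on them.

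Constants $c,C>0$ may change from line to line, and ``whp'' means with probability tending to one. All bounds are uniform in $(\lambda,H)$. We write $X_n\asymp_pY_n$ if $X_n/Y_n$ and $Y_n/X_n$ are both $O_p(1)$. The Euclidean norm is $\|\cdot\|$, and $\Pi(F)=\int F\,d\Pi$. Put
\begin{gather*}
\gamma=a\alpha-1\ge-1,\quad m=m_n-s,\quad z=\sqrt{2\log p},\quad q=m_n\log p,\quad\delta=q^{-4},\\
\kappa=(K-1)^{-1/2},\quad S=pz^{2\alpha}/\alpha,\quad\theta=S(n\lambda)^{-\alpha}.
\end{gather*}
Condition (A1) gives $z^2\ll m$, $z^4\ll q=p^{o(1)}$ and $q^2/\sqrt n\lesssim q^{-3/2}$. When studying $\LOO$, we use only the objects below that have index $v=0$.

\paragraph{Scores.}
Let $\eta_i=x_i^\top\beta_0$, $\varepsilon_i=g'(y_i,\eta_i)$ and $w_i=-g''(y_i,\eta_i)$. Likelihood ratios have mean one and $g''\ge-C$, so $\E(e^{b\varepsilon_i}\mid x_i)\le e^{Cb^2/2}$ for all real $b$. Thus $\varepsilon_i$ is conditionally centered and sub-Gaussian. By dominated convergence, $\E(\varepsilon_i^2\mid x_i)=\E(w_i\mid x_i)$, and this is a positive continuous function of $\eta_i$. Hence $\cI=\E w_1\asymp1$.

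Write $x_i=\chi\zeta_i+\tilde x_i$, where $\zeta_i=\eta_i/(\beta_0^\top\Sigma\beta_0)^{1/2}$ and $\chi=\E(x_i\zeta_i)$. Then $\|\chi\|\le C$, and $\tilde x_i$ is independent of $(\zeta_i,y_i)$. It follows that
\[
G:=\E(w_1x_1x_1^\top)/\cI=(\Sigma-\chi\chi^\top)+\{\E(w_1\zeta_1^2)/\cI\}\chi\chi^\top
\]
has eigenvalues in $[c,C]$.

Call $j\ne j'$ adjacent, written $j\sim j'$, if $|G_{jj'}|>\delta$. Each index has at most $C\delta^{-2}=p^{o(1)}$ neighbors. Let $J$ be the set of $j\notin t$ that satisfy $|\chi_j|\le\delta$ and have no neighbor in $t$. Then $p-|J|\le p^{o(1)}$, and the entries of $G-\Sigma$ on $J\times J$ are $O(\delta^2)$. Vectors indexed by $J$ are extended by zeros.

Define the score $\Xi_D=(|D|\cI)^{-1/2}\sum_{i\in D}\varepsilon_ix_i$. Conditioning on all $(\zeta_i,y_i)$ shows that
\[
\Xi_{D_v}=O_p(1)\chi+\{1+O_p(n^{-1/2})\}\tilde\xi^v,
\]
where the $\tilde\xi^v$ are independent $N_p(0,\Sigma-\chi\chi^\top)$ vectors. Add to each of them an independent standard normal multiple of $\chi$. This gives independent vectors $\xi^v\sim N_p(0,\Sigma)$. Put
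\[
Z^0=K^{-1/2}\sum_{v}\xi^v,\qquad Z^v=\kappa\sum_{v'\ne v}\xi^{v'}\quad(1\le v\le K).
\]
Uniformly over coordinates in $J$, the vectors $\xi^v$, $Z^0$ and $Z^v$ differ from $\Xi_{D_v}$, $\Xi_{[n]}$ and $\Xi_{[n]\setminus D_v}$, respectively, by $O_p(\delta+z/\sqrt n)$. For $v\ge1$, $Z^v$ and $\xi^v$ are independent.

\paragraph{The reference posterior.}
Fix $v\in\{0,\dots,K\}$. Let $D$ be the sample on which $\Pi^v_\lambda$ is based, and use the coordinates $h=(|D|\cI)^{1/2}(\beta-\beta_0)$. Define
\[
B(x)=\int_{\mathbb R}b^{2r}e^{bx-b^2/2}\,db,\qquad B_j=B(Z^v_j),\qquad\psi_j=B'(Z^v_j)\qquad(j\in J).
\]
Let $e_\ell$ be the $\ell$th elementary symmetric polynomial of $(B_j)_{j\in J}$. With $M_d(x)=\E(\tau^{-\alpha d}e^{-x/(2\tau)})$, put
\[
b_\ell=\frac{c_r^\ell\,M_{s+\ell}(\|\beta_0\|^2)}{(|D|\cI)^{\alpha\ell}M_s(\|\beta_0\|^2)},\qquad
W_\ell=b_\ell e_\ell,\qquad
\omega_\ell=\frac{W_\ell}{W_0+\dots+W_m}\qquad(0\le\ell\le m).
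\]
Note that $W_0=1$. The reference posterior $Q^v_\lambda$ is the following law on models $k=t\cup u$ and their coefficients.
\begin{enumerate}
\item Draw $\ell$ with probability $\omega_\ell$.
\item Draw $u\subseteq J$ of size $\ell$ with probability $\prod_{j\in u}B_j/e_\ell$.
\item Draw $h_j$, $j\in u$, independently with densities $h_j^{2r}\exp(h_jZ^v_j-h_j^2/2)/B_j$.
\item Independently, draw $h_t$ with density proportional to
\[
\varphi(h_t)=\prod_{j\in t}(\beta_j/\beta_{0,j})^{2r}\exp(h_t^\top\Xi_{D,t}-h_t^\top G_{tt}h_t/2).
\]
\end{enumerate}
Only the first step depends on $(\lambda,H)$. Let $\mu_\ell$ be the mean of $h_J$ given $\ell$, and let $\bar\mu=\sum_\ell\omega_\ell\mu_\ell$. We add the superscript $v$ when needed. The \emph{reduced criteria} are
\begin{align*}
\cC&=\sum_{v=1}^K\Big\{\frac{\kappa^2}{2}\bar\mu^{v\top}G\bar\mu^v-\kappa\bar\mu^{v\top}\xi^v\Big\}&&\text{for }\CV_K\text{ and }\CV_K^{\rm mean},\\
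\cC_{\rm loo}&=2\alpha Q^0_\lambda(\ell)-\frac12\bar\mu^{0\top}G\bar\mu^0&&\text{for }\LOO,\\
\cC_{\rm avg}&=\sum_{v=1}^K\Big\{\frac{\kappa^2}{2}Q^v_\lambda(h_J^\top Gh_J)-\kappa\bar\mu^{v\top}\xi^v\Big\}&&\text{for }\CV_K^{\rm avg}.
\end{align*}

By Lemmas \ref{lem:dec} and \ref{lem:crit}, $\pi_\lambda(t\mid y)=\omega^0_0+o_p(1)$, and $\hl$ minimizes its reduced criterion up to $o_p(1/z)$. If $\lambda\ge p^3$, then $\theta\le p^{-1/2+o(1)}$. Lemmas \ref{lem:ext} and \ref{lem:w} then show that $\sum_\ell\ell^2\omega^v_\ell\le p^{-1/3}$ whp, and that all three reduced criteria are $O_p(p^{-1/4})$. Consequently,
\begin{equation}\label{bench}
\text{the reduced criterion at $\hl$ is at most }o_p(1/z).
\end{equation}
If $p\ge n^{r+1}$, then $\theta$ takes every value in $[p^{-1},p^c]$ as $\lambda$ ranges over $\Lambda$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $\gamma>0$. Let $c_1$ be as in Lemma \ref{lem:w}(b).

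\emph{$K$-fold criteria.} Fix $\epsilon>0$, and consider any $\lambda$ with $\omega^0_0\le1-\epsilon$. By Lemma \ref{lem:w}(b), whp,
\[
\sum_{\ell>c_1m}W^0_\ell\ge\sum_{\ell>c_1m}\omega^0_\ell\ge\epsilon/2.
\]
By \eqref{transfer}, $\sum_\ell W^v_\ell\ge\epsilon e^{cm}/2$ for every $v\ge1$, so $\omega^v_0=o(1)$. Applying Lemma \ref{lem:w}(b) again gives $\sum_{\ell>c_1m}\omega^v_\ell=1-o(1)$. Lemma \ref{lem:crowd} with $\ell_*=m$ shows that $\cC\to\infty$ in probability, uniformly over such $\lambda$. By \eqref{bench}, whp $\hl$ is not one of them.

\emph{Leave-one-out.} By convexity,
\[
\cC_{\rm loo}\ge\sum_\ell\omega^0_\ell\Big(2\alpha\ell-\frac12\mu_\ell^\top G\mu_\ell\Big).
\]
Since $\|\mu_\ell\|=O_p(\ell/z)$, Lemma \ref{lem:w}(b) shows that the terms with $\ell\le c_1m$ sum to $o_p(1)$. For $\ell>c_1m$, the expression in parentheses is at least $\alpha\ell/2$ whp, by Lemma \ref{lem:ext}(d). So \eqref{bench} gives $\sum_{\ell>c_1m}\omega^0_\ell=o_p(1)$ at $\hl$. Together with Lemma \ref{lem:w}(b), this yields $\omega^0_0\to1$ in probability.

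\emph{Removing the upper endpoint.} Let $\lambda>p^{m_n}$. Use $R$ and $\Delta_i$ from Lemma \ref{lem:dec}, and let $\varpi=\Pi^0_\lambda(\|h\|>R)$. Jensen's inequality and \eqref{outside} give
\[
\LOO(\lambda)+L_{[n]}(\beta_0)=\sum_i\log\Pi^0_\lambda(e^{-\Delta_i})
\ge(1-\varpi)\sum_i\log\Pi^0_\lambda\big(e^{-\Delta_i}\mid\|h\|\le R\big)+c\varpi R^2.
\]
The last sum is $O_p(1)$ by Lemma \ref{lem:crit}. The left side is also $O_p(1)$ when evaluated at $\lambda=p^3$. Hence, if $\hl>p^{m_n}$, then $\varpi=O_p(R^{-2})$ at $\hl$. Conditionally on $\|h\|\le R$, the posterior probability of $t$ is $\omega^0_0+o_p(1)=1-o_p(1)$ by Lemma \ref{lem:dec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coin}]
\emph{Step 1: a quadratic expansion.} Call $\lambda$ \emph{light} if $\omega^v_\ell\le2^{-\ell}$ for all $\ell>z^{3/2}$ and all $v\ge1$. The numbers $b_\ell$ are the same for all training samples. Using these numbers, define
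\[
\nu=\frac{\sum_{\ell\le z^{3/2}}\ell\,b_\ell S^\ell/\ell!}{\sum_{\ell\le z^{3/2}}b_\ell S^\ell/\ell!},
\qquad\text{so that}\qquad
\nu\ge\frac{b_1S}{1+b_1S}\ge c\min(\theta,1).
\]
Let $\Psi^v=z\psi^v/S$. By Lemma \ref{lem:ext}(a,b), uniformly in $1\le\ell\le z^{3/2}$,
\[
e^v_\ell=\{1+o_p(1)\}S^\ell/\ell!,\qquad\|\mu^v_\ell-\ell\Psi^v/z\|=O_p(\ell z^{-3/2}).
\]
The first relation gives $\sum_{\ell\le z^{3/2}}\ell\omega^v_\ell=\{1+o_p(1)\}\nu$ for light $\lambda$. The vector in the second relation is independent of $\xi^v$. A Gaussian union bound shows that its inner product with $\xi^v$ is $O_p(\ell z^{-3/2}\sqrt{\log z})=o_p(\ell/z)$, uniformly in $\ell$. For light $\lambda$, the sizes $\ell>z^{3/2}$ contribute $o_p(z^{-2})$ to both $\bar\mu^v$ and $\bar\mu^{v\top}\xi^v$. Therefore, uniformly over light $\lambda$,
\begin{equation}\label{quad}
\cC=\Big\{\frac{\kappa^2V}{2}+o_p(1)\Big\}\Big(\frac\nu z\Big)^2-\{\kappa A+o_p(1)\}\frac\nu z+o_p(1/z),
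\end{equation}
where $V=\sum_{v\ge1}\Psi^{v\top}G\Psi^v$ and $A=\sum_{v\ge1}\Psi^{v\top}\xi^v$.

By Lemma \ref{lem:ext}(a), $V\asymp_p1$. By Lemma \ref{lem:cauchy}, $A$ has a centered Cauchy limit. We work on the event that $V$ and $|A|$ lie in $[\epsilon,1/\epsilon]$. Its probability is arbitrarily close to one for small $\epsilon$ and large $n$.

\emph{Step 2: the case $\gamma<0$.} Let $\ell_*=\min(\theta^{1/|\gamma|},m)$. Lemmas \ref{lem:w}(c) and \ref{lem:crowd}, with \eqref{bench}, show that $\ell_*\le z^{5/4}$ at $\hl$ whp. By Lemma \ref{lem:w}(c), every $\lambda$ with $\ell_*\le z^{5/4}$ is light and satisfies $\nu\le C(\ell_*+1)$. Moreover, $\nu\asymp\ell_*$ once $\ell_*$ exceeds a constant.

Suppose that $A\le-\epsilon$. Then \eqref{quad} gives $\cC\ge\kappa\epsilon\nu/(2z)-o_p(1/z)$. By \eqref{bench}, $\nu=o_p(1)$ at $\hl$, and hence $\theta=o_p(1)$. Thus $\sum_{\ell\ge1}W^0_\ell\le\sum_{\ell\ge1}(C\theta)^\ell=o_p(1)$, and $\omega^0_0\to1$.

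Suppose that $A\ge\epsilon$. Choose $\lambda$ so that $\ell_*$ is a small multiple of $\epsilon^2z$. Then \eqref{quad} gives $\cC\le-c\epsilon^3$ whp. This bound holds at $\hl$ too, with a smaller $c$. By \eqref{quad}, it forces $\nu/z$ to be bounded away from zero at $\hl$. So $\ell_*\to\infty$, and Lemma \ref{lem:w}(c) with $v=0$ gives $\omega^0_0\to0$.

Letting $\epsilon\downarrow0$, we obtain
\[
\pi_{\hl}(t\mid y)=\one(A<0)+o_p(1).
\]
This proves the Bernoulli limit. Since $\theta\le z^{5/4}$ at $\hl$ whp, the claim about posterior ratios follows from \eqref{ratio}.

\emph{Step 3: the case $\gamma=0$.} By \eqref{W}, there is $c_2>0$ such that every $\lambda$ with $\theta\le c_2$ is light and has $\nu\asymp\theta$. Suppose that $A\ge\epsilon$. By \eqref{quad}, $\cC\le-c\epsilon/z$ whp when $\theta=c_2$. On the other hand, $\cC\ge-C\theta/(\epsilon z)-o_p(1/z)$ whenever $\theta\le c_2$. Hence $\theta\ge c\epsilon^2$ at $\hl$, and
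\[
\omega^0_0\le(1+W^0_1)^{-1}\le(1+c\epsilon^2)^{-1}.
\]
For small $\epsilon$, this occurs with probability bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loo}]
Fix a large constant $C_*$. By Lemma \ref{lem:ext}(a), the event $\{\max_jB_j\ge C_*S/z^2\}$ has probability bounded away from zero. Work on this event, and let $j$ attain the maximum. Whp, $|\psi_j|\ge zB_j/2$.

Choose $\lambda$ so that $\ell_*=\min(\theta^{1/|\gamma|},m)$ equals $z^2/C_*$. For $\ell\ge c_1\ell_*$ we have $\ell B_j\ge c_1S$, so Lemma \ref{lem:ext}(b) gives $|\mu_{\ell j}|\ge cz$. All the $\mu_{\ell j}$ have the same sign. Lemma \ref{lem:w}(c) therefore gives $\|\bar\mu^0\|\ge cz$ and $Q^0_\lambda(\ell)\le Cz^2/C_*$, where $c$ and $C$ do not depend on $C_*$. If $C_*$ is large enough, then $\cC_{\rm loo}\le-cz^2$ at this $\lambda$.

For every $\lambda$, however,
\[
\cC_{\rm loo}\ge-C\|\bar\mu^0\|^2\ge-O_p(1)(\ell_*+1)^2/z^2.
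\]
On the event considered, it follows that $\ell_*\to\infty$ at $\hl$. Hence $\omega^0_0\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
By \eqref{dens}, the conditional densities of the $h_j$, $j\in u$, are uniformly bounded. Hence $Q^v_\lambda(h_J^\top Gh_J\mid\ell)\ge c\ell$. By Lemma \ref{lem:ext}(b), uniformly in $\ell$,
\[
|\mu_\ell^{v\top}\xi^v|=O_p(\ell\sqrt{\log m}/z)=o_p(\ell).
\]
So $\cC_{\rm avg}\ge c\sum_{v\ge1}Q^v_\lambda(\ell)$ whp. By \eqref{bench}, $\omega^1_0\to1$ at $\hl$, which means that $\sum_{\ell\ge1}W^1_\ell=o_p(1)$. By \eqref{transfer}, the same holds for $\sum_{\ell\ge1}W^0_\ell$.
\end{proof}

\begin{lemma}\label{lem:ext}
Fix $v$ and omit it from the notation. The indices $j,j'$ range over $J$.
\begin{itemize}
\item[(a)] We have $\max_j|Z_j|=\{1+o_p(1)\}z$, $\max_jB_j\asymp_pS/z^2$ and $\|\psi\|\asymp_pS/z$. The $i$th largest $B_j$ is $O_p\{S/(iz^2)\}$, uniformly in $i\le m$. For every $C_*$, $\liminf_nP(\max_jB_j\ge C_*S/z^2)>0$.
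\item[(b)] For $1\le\ell\le m$,
\[
\frac{\ell e_\ell}{e_{\ell-1}}=(1+\epsilon_\ell)S,\qquad
\mu_{\ell j}=\frac{\ell\psi_j}{(1+\epsilon_{\ell j})S+\ell B_j}.
\]
The errors $\epsilon_\ell$ and $\epsilon_{\ell j}$ are uniformly $o_p(1)$. For $\ell\le z^{3/2}$, they are uniformly $O_p(z^{-2}\log z)$. Also, uniformly in $\ell$, $\|\mu_\ell\|=O_p(\ell/z)$ and, if $v\ge1$, $|\mu_\ell^\top\xi^v|\le O_p(1)\sqrt{\log(2\ell)}\,\|\mu_\ell\|$.
\item[(c)] Whp, $\sum_{j\sim j'}B_jB_{j'}\le p^{2-c}$.
\item[(d)] For fixed $c_1>0$, $\mu_\ell^\top G\mu_\ell\le\{2\alpha+o_p(1)\}\ell$ uniformly in $c_1m\le\ell\le m$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N$ be standard normal with density $\phi$, and let $P_r(x)=\E(x+N)^{2r}$. Then $B=P_r/\phi$. The function $B$ is even and convex, and $B'(x)/B(x)=x+O(1)$.

We will use the following bound for square-integrable $F$:
\begin{equation}\label{var}
{\rm Var}\sum_jF(Z_j)\le C|J|\,\E F(N)^2.
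\end{equation}
To prove it, let $F_i$ be the normalized Hermite coefficients of $F$. Then ${\rm Cov}\{F(Z_j),F(Z_{j'})\}=\sum_{i\ge1}F_i^2\Sigma_{jj'}^i$. The eigenvalue bound gives $\sum_{j,j'}\Sigma_{jj'}\le C|J|$. For $i\ge2$, it gives $\sum_{j,j'}|\Sigma_{jj'}|^i\le{\rm tr}(\Sigma_{JJ}^2)\le C|J|$.

Define $z_\rho$ by $|J|P(|N|>z_\rho)=\rho$. For $|\log\rho|=o(\log p)$, Mills' ratio gives $z_\rho^2=z^2-2\log\rho+O(\log z)$. It also gives
\begin{align}
B(z_\rho)&=\{2\alpha+o(1)\}\frac{S}{\rho z^2},\label{quant}\\
|J|\,\E\{B(N);|N|\le z_\rho\}&=|J|\int_{-z_\rho}^{z_\rho}P_r=S\Big\{1+O\Big(\frac{|\log\rho|+\log z}{z^2}\Big)\Big\},\label{m1}\\
|J|\,\E\{B(N)^2;|N|\le z_\rho\}&=|J|\int_{-z_\rho}^{z_\rho}\frac{P_r^2}{\phi}\le C\rho B(z_\rho)^2\le\frac{CS^2}{\rho z^4}.\label{m2}
\end{align}

(a) The count $N_\rho=\#\{j:|Z_j|>z_\rho\}$ has mean $\rho$ and, by \eqref{var}, variance at most $C\rho$. Hence
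\[
\frac{\rho}{C+\rho}\le P(N_\rho\ge1)\le\rho,\qquad P(N_{\epsilon2^i}\ge2^i)\le C\epsilon2^{-i}\quad(0<\epsilon\le1/2).
\]
Summing the last bound over $i$ and using \eqref{quant} proves the claims about the ordered $|Z_j|$ and $B_j$. The lower bound on $\|\psi\|$ comes from its largest entry. The upper bound follows from \eqref{m2} with small fixed $\rho$.

(b) Apply \eqref{var}, \eqref{m1} and \eqref{m2} with $\rho=1/\log z$. Since $N_\rho=0$ whp, we get $\sum_jB_j\le S\{1+O_p(z^{-2}\log z)\}$. Next take $\rho=m$ or $\rho=z^{3/2}$. After deleting any set of at most $\rho$ terms, the sum is still at least
\[
\sum_jB_j\one(|Z_j|\le z_\rho)-\rho B(z_\rho)=S\big[1+O_p\{z^{-2}(\log\rho+\log z)\}\big].
\]
The identity $\ell e_\ell=\sum_{|u|=\ell-1}\big(\prod_{j\in u}B_j\big)\sum_{j'\notin u}B_{j'}$ now gives the first formula. The same formula holds for the polynomials $e^{(j)}_\ell$ that omit $B_j$. The second formula then follows from
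\[
\mu_{\ell j}=\frac{\psi_je^{(j)}_{\ell-1}}{e^{(j)}_\ell+B_je^{(j)}_{\ell-1}}.
\]
In particular, $\|\mu_\ell\|\le2\ell\|\psi\|/S$ whp. Given $Z^v$, the variable $\mu_\ell^\top\xi^v$ is centered normal with variance at most $C\|\mu_\ell\|^2$. A union bound over $\ell$ proves the last claim.

(c) Let $N,N'$ be jointly normal standard variables whose correlation is bounded away from $\pm1$. Bounding the tails of $(N\pm N')/2$ shows that, for small $c>0$,
\begin{equation}\label{pair}
P\{\min(|N|,|N'|)>(1-c)z\}\le p^{-1-c}.
\end{equation}
This applies to $(Z_j,Z_{j'})$, because $|\Sigma_{jj'}|\le1-\lambda_{\min}(\Sigma)$. There are at most $p^{1+o(1)}$ adjacent pairs. So whp each pair has a member with $B_j\le B\{(1-c)z\}\le p^{1-c}$. The claim follows from the degree bound and $\sum_jB_j\le p^{1+o(1)}$.

(d) Let $F_\ell=\{\ell B/(S+\ell B)\}^2\le1$ and $\rho_0=2\alpha\ell/z^2\to\infty$. By (a) and (b), $\|\mu_\ell\|^2\le\{1+o_p(1)\}z^2\sum_jF_\ell(Z_j)$. This sum has mean $\int_0^{|J|}F_\ell(z_\rho)\,d\rho$. The range $\rho\le1$ contributes at most $1$. The range $\rho\ge m$ contributes $O(\rho_0/z^2)$, by \eqref{m2}. By \eqref{quant}, the remaining range contributes at most
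\[
\{1+o(1)\}\int_0^\infty\Big(\frac{\rho_0}{\rho_0+\rho}\Big)^2d\rho=\{1+o(1)\}\rho_0.
\]
By \eqref{var}, the sum has variance $O(\rho_0)$. It is therefore at most $\{1+o_p(1)\}\rho_0$. As $F_\ell$ increases in $\ell$, a finite grid of values of $\ell/m$ makes this bound uniform.

Finally, $|\mu_{\ell j}|\le CzmB_j/S$ whp. By (c), whp,
\[
\big|\mu_\ell^\top G\mu_\ell-\|\mu_\ell\|^2\big|\le Cz^2m^2(\delta+p^{2-c}/S^2)=o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:w}
The following hold whp for all $\lambda\ge\max(1,m_n^{a-1})$, with nonrandom constants.
\begin{itemize}
\item[(a)] For $1\le d\le m_n$, the function $\log M_d$ is $Cd$-Lipschitz on $[0,\infty)$. For $1\le\ell\le m$, we have $b_\ell^{1/\ell}\asymp(n\lambda)^{-\alpha}\ell^{a\alpha}$ and
\begin{align}
(c\theta\ell^\gamma)^\ell\le W^v_\ell&\le(C\theta\ell^\gamma)^\ell&&(0\le v\le K),\label{W}\\
W^v_\ell&\ge e^{c\ell}W^0_\ell&&(1\le v\le K).\label{transfer}
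\end{align}
\item[(b)] If $\gamma>0$, there is $c_1>0$ such that $\sum_{\ell\le c_1m}\ell^2\omega^v_\ell=o(1)$.
\item[(c)] If $\gamma<0$, let $\ell_*=\min(\theta^{1/|\gamma|},m)$. There are $c_1,C_1>0$ such that $\omega^v_\ell\le2^{-\ell}$ for $\ell>C_1\ell_*$, and $\sum_{\ell<c_1\ell_*}\omega^v_\ell\le Ce^{-c\ell_*}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\log M_d$ is convex and decreasing, so its slope is steepest at $0$. Put $x=\alpha d+1$. By log-convexity of moments and \eqref{index}, the absolute slope at $0$ is
\[
\frac{1}{2\lambda}\frac{\E T^{-x}}{\E T^{-(x-1)}}\le\frac1{2\lambda}\Big(\frac{\E T^{-2x}}{\E T^{-x}}\Big)^{1/x}\le\frac{Cd^a}{\lambda}\le Cd.
\]
Hence $M_d(\|\beta_0\|^2)=e^{O(d)}(d^a/\lambda)^{\alpha d}$. Since $s$ is fixed, this gives the order of $b_\ell^{1/\ell}$.

Lemma \ref{lem:ext}(b) gives $e^v_\ell=[\{1+o_p(1)\}S]^\ell/\ell!$, and \eqref{W} follows. The factors $M_d$ cancel from the ratio $W^v_\ell/W^0_\ell$, so
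\[
(W^v_\ell/W^0_\ell)^{1/\ell}=\{K/(K-1)\}^\alpha+o_p(1).
\]
This proves \eqref{transfer}.

(b) Let $\varrho=W_m^{1/m}$. By \eqref{W}, $W_\ell\le\{C\varrho(\ell/m)^\gamma\}^\ell$. Choose $c_1\le1/2$ with $Cc_1^\gamma\le1/4$, and let $1\le\ell\le c_1m$. If $\varrho\ge2$, then $\omega_\ell\le W_\ell/W_m\le2^{-m/2}$. If $\varrho<2$, then $\omega_\ell\le W_\ell\le4C(\ell/m)^\gamma2^{-\ell}$. Either bound gives the claim.

(c) The first claim follows from \eqref{W} and $\omega_\ell\le W_\ell$. For the second, we may assume that $\ell_*$ is large. By \eqref{W}, we can take $\ell_0=\lfloor c\ell_*\rfloor$ with $c$ so small that $\varrho=W_{\ell_0}^{1/\ell_0}\ge2$. Since $|\gamma|\le1$, we have $W_\ell\le\varrho^\ell(C\ell_0/\ell)^\ell$ for $1\le\ell\le\ell_0$. For $\ell\le c'\ell_0$ with $c'$ small, this is at most $\varrho^{\ell_0/2}$. These sizes therefore have total probability at most $(\ell_0+1)2^{-\ell_0/2}$.
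\end{proof}

\begin{lemma}\label{lem:crowd}
Fix $c_1,C>0$. Consider all $\lambda$ for which some $\ell_*\in[z^{5/4},m]$ satisfies
\[
\sum_{\ell\ge c_1\ell_*}\omega^v_\ell\ge\frac12,\qquad\sum_\ell\ell^2\omega^v_\ell\le C\ell_*^2\qquad(1\le v\le K).
\]
The infimum of $\cC$ over these $\lambda$ tends to infinity in probability.
\end{lemma}

\begin{proof}
After changing the constants, we may take $\ell_*$ to be an integer. Fix $v$. By Lemma \ref{lem:ext}(b), whp $\mu_{\ell j}$ has the sign of $\psi_j$, and
\[
\tfrac12\min(1,\ell/\ell_*)\,|\mu_{\ell_*j}|\le|\mu_{\ell j}|\le2\max(1,\ell/\ell_*)\,|\mu_{\ell_*j}|.
\]
The first assumption gives $\|\bar\mu\|\ge c\|\mu_{\ell_*}\|$. The second, with Lemma \ref{lem:ext}(b), gives $|\bar\mu^\top\xi^v|\le O_p(1)\sqrt{\log\ell_*}\,\|\mu_{\ell_*}\|$. So the $v$th term of $\cC$ is at least
\[
c\|\mu_{\ell_*}\|^2-O_p(1)\sqrt{\log\ell_*}\,\|\mu_{\ell_*}\|.
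\]
The coordinate with the largest $B_j$ shows that $\min(\ell_*/z,z)\le O_p(1)\|\mu_{\ell_*}\|$. It remains to note that $\min(\ell_*/z,z)\gg\sqrt{\log\ell_*}$ uniformly. For $\ell_*\le z^2$, this follows from $z^{1/4}\gg\sqrt{\log z}$. For $\ell_*>z^2$, it follows from $\log m\ll\log p$.
\end{proof}

\begin{lemma}\label{lem:cauchy}
Let $\Psi^v=z\psi^v/S$. Then $A=\sum_{v=1}^K\Psi^{v\top}\xi^v$ converges in distribution to the centered Cauchy law with scale $K\alpha\sqrt{2\pi}$.
\end{lemma}

\begin{proof}
By \eqref{quant}, $|J|P(|\Psi^v_j|>x)\to2\alpha/x$ for each $x>0$. Fix $\epsilon>0$, and consider the point process of the pairs $(\Psi^v_j,\xi^v_j)$ with $|\Psi^v_j|>\epsilon$. Its mean measure converges weakly to the finite measure
\[
\mathfrak m_\epsilon=K\alpha x^{-2}\one(|x|>\epsilon)\,dx\otimes N(0,1).
\]

The $i$th factorial moment measure is a sum over $i$-tuples of distinct indices $(j,v)$. Split each tuple into clusters by linking $(j,v)$ and $(j',v')$ when $j=j'$ or $j\sim j'$. Correlations between different clusters are $O(\delta)$. Take any bounded collection of the normal variables whose covariance matrix is uniformly nondegenerate. On the set where all of them are at most $Cz$ in absolute value, their joint density factorizes across clusters up to a factor $1+O(\delta z^2)$. For large $C$, the complement of this set has probability at most $p^{-i-1}$.

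There are at most $p^{d+o(1)}$ tuples with $d<i$ clusters. For such a tuple, retain two variables $Z^v_j$ from one cluster and one from each of the others. The correlation of the retained pair is $\Sigma_{jj'}$ if $v=v'$, and $\Sigma_{jj'}(K-2)/(K-1)$ otherwise. In both cases it is bounded away from $\pm1$. The event $|\Psi^v_j|>\epsilon$ forces $|Z^v_j|\ge\{1-o(1)\}z$. By \eqref{pair}, the tuple therefore contributes $O(p^{-d-c})$, and all such tuples together are negligible.

The remaining tuples consist of singletons, and their total contribution converges to $\mathfrak m_\epsilon^{\otimes i}$. By the method of moments, the point process converges to a Poisson process with mean measure $\mathfrak m_\epsilon$. So the part of $A$ with $|\Psi^v_j|>\epsilon$ has limiting characteristic function
\[
b\mapsto\exp\Big\{-K\alpha\int_{|x|>\epsilon}(1-e^{-b^2x^2/2})\,x^{-2}\,dx\Big\}.
\]
As $\epsilon\downarrow0$, this tends to $\exp(-K\alpha\sqrt{2\pi}\,|b|)$. By \eqref{m2} and the independence of $Z^v$ and $\xi^v$, the rest of $A$ has second moment at most $C\epsilon$ for large $n$.
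\end{proof}

\begin{lemma}\label{lem:dec}
Let $R=C_0\sqrt q$ for a large constant $C_0$, and let $\Delta_i=g(y_i,x_i^\top\beta)-g(y_i,\eta_i)$. Fix $v$ with its sample $D$, and write $\Pi=\Pi^v_\lambda$ and $Q=Q^v_\lambda$.
\begin{itemize}
\item[(a)] Whp, $\Pi(F\one\{\|h\|>R\})\le e^{-q}$ for $F=e^{\|h\|}$, for $F=e^{\Delta_i}$ with $i\notin D$, and for $F=e^{-\Delta_i}$ with $i\in D$. The first bound also holds for $Q$.
\item[(b)] $\|\Pi-Q\|_{\rm TV}=O_p(q^{-3/2})$. If $\Pi$ is conditioned on $\|h\|\le R$, this holds without an upper bound on $\lambda$.
\item[(c)] We have
\begin{equation}\label{ratio}
\max_{k\ne t}\frac{\pi_\lambda(k\mid y)}{\pi_\lambda(t\mid y)}\le O_p(1)\max_{1\le\ell\le m}\{O_p(1)\,\theta\ell^\gamma/z^2\}^\ell+o_p(1).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the likelihood.} Let $D'$ be the full sample, a fold, or the complement of a fold. Whp, $\max_{i,j}|x_{ij}|\le Cz$ and $\max_i|\varepsilon_i|\le C\sqrt{\log n}$. By Bernstein's inequality, whp $\|\Xi_{D'}\|_\infty\le Cz$, and all entries of
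\[
(|D'|\cI)^{-1}\sum_{i\in D'}w_ix_ix_i^\top-G\qquad\text{and}\qquad|D'|^{-1}\sum_{i\in D'}x_ix_i^\top-\Sigma
\]
are at most $Cz/\sqrt n$ in absolute value.

Suppose that $\|h\|\le2R$ and $\|h\|_1\le4\sqrt mR$. Put $d_i=x_i^\top(\beta-\beta_0)$. Then $\max_i|d_i|\le Cq/\sqrt n$ and $\sum_id_i^2\le Cq$, so $\sum_i|d_i|^3\le Cq^{-3/2}$. With $\kappa'=(|D'|/|D|)^{1/2}$, Taylor's theorem gives
\begin{equation}\label{lan}
L_{D'}(\beta)-L_{D'}(\beta_0)=\kappa'h^\top\Xi_{D'}-\tfrac12\kappa'^2h^\top Gh+O(q^{-3/2}).
\end{equation}

\emph{Step 2: the tails.} In the support of the prior, $h$ has at most $4m$ nonzero entries, so $\|h\|_1\le2\sqrt m\|h\|$. For such sparse vectors and large $C_0$, \eqref{lan} gives $L_D(\beta)-L_D(\beta_0)\le-cR^2$ when $\|h\|=R$. Here $c$ does not depend on $C_0$. By concavity,
\begin{equation}\label{outside}
L_D(\beta)-L_D(\beta_0)\le-cR\|h\|\qquad\text{when }\|h\|\ge R.
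\end{equation}
The same argument applies after adding an observation to $D$ or removing one, because $\Delta_i=o(1)$ when $\|h\|=R$.

Condition (A3) implies that $k\supseteq t$ and $\beta_j/\beta_{0,j}=1+o(1)$, $j\in t$, whenever $\|h\|\le R$. Also, $|\beta_j/\beta_{0,j}|\le1+|h_j|$ everywhere, and $\Xi_{D,t}=O_p(1)$. Thus the integral of $\varphi$ is $\asymp_p1$, both over $\mathbb R^s$ and over the ball, and $Q(e^{c\|h_t\|^2})=O_p(1)$.

Since $\lambda\le p^{m_n}$, the marginal likelihood of $t$ is whp at least $\exp\{L_D(\beta_0)-Cq\}$. There are at most $2e^q$ models, each with a proper prior. So \eqref{outside} proves (a) for $\Pi$ when $C_0$ is large. It also shows that
\begin{equation}\label{reltail}
\Pi(\|h\|>R)\le e^{-q}\,\Pi(k=t).
\end{equation}
Under $Q$, given $j\in u$, the density of $h_j-Z_j$ at $x$ is
\begin{equation}\label{dens}
(Z_j+x)^{2r}\phi(x)/P_r(Z_j)\le C(1+|x|)^{2r}\phi(x).
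\end{equation}
Hence $Q(e^{c\|h\|^2})\le e^{Cq}$ whp, which proves (a) for $Q$.

\emph{Step 3: factorization.} Let $\|h\|\le R$ and $k=t\cup u$, where $u\cap t=\emptyset$ and $|u|=\ell$. Let $u_1$ consist of the elements of $u\cap J$ that have no neighbor in $u$, and put $u_2=u\setminus u_1$. Let $\beta^\circ$ be $\beta$ with the coordinates in $u_1$ set to zero. By Lemma \ref{lem:w}(a), replacing $M_{|k|}(\|\beta\|^2)$ with $M_{|k|}(\|\beta_0\|^2)$ changes the log prior density by $O(mR/\sqrt n)$. Combine this with \eqref{lan} and $\delta\|h\|_1^2=O(q^{-2})$. The posterior density of $(k,h)$ is then proportional to
\begin{equation}\label{fact}
b_\ell\prod_{j\in t}\Big(\frac{\beta_j}{\beta_{0,j}}\Big)^{2r}
\Big\{e^{L_D(\beta^\circ)-L_D(\beta_0)}\prod_{j\in u_2}h_j^{2r}\Big\}
\Big\{\prod_{j\in u_1}h_j^{2r}e^{h_jZ_j-h_j^2/2}\Big\}e^{O_p(q^{-3/2})}.
\end{equation}
If $u_2=\emptyset$, this equals the unnormalized density of $Q$ up to a factor $e^{O_p(q^{-3/2})}$. That unnormalized density has total mass $(\int\varphi)\sum_\ell W_\ell$.

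\emph{Step 4: models with $u_2\ne\emptyset$.} Every element of $u_2$ lies outside $J$ or has a neighbor in $u_2$. There are at most $p^{i/2+o(i)}$ such sets of size $i\le m$. To see this, list a set one connected component at a time. At most $i/2$ elements start a component of size two or more. Every other element lies outside $J$ or is adjacent to an earlier element, so it has at most $p^{o(1)}$ possible values.

Let $U_i$ be the integral of the first factor in braces in \eqref{fact} over $\|h_{t\cup u_2}\|\le R$, summed over these sets. Likelihood ratios have mean one, so
\[
\E U_i\le p^{i/2+o(i)}R^{2ri}(2R)^{s+i}=p^{i/2+o(i)}.
\]
By Markov's inequality, whp $U_i\le p^{2i/3}$ for all $i\ge1$. By Lemma \ref{lem:ext}(b), the mass of \eqref{fact} on $\{|u|=\ell,\ u_2\ne\emptyset\}$ is whp at most
\[
Cb_\ell\sum_{i=1}^\ell U_ie_{\ell-i}\le CW_\ell\sum_{i\ge1}(2mp^{2/3}/S)^i\le p^{-1/4}W_\ell.
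\]
For the reference posterior, Lemma \ref{lem:ext}(b,c) gives, whp,
\begin{equation}\label{adj}
Q(u_2\ne\emptyset\mid\ell)\le(2m/S)^2\sum_{j\sim j'}B_jB_{j'}\le p^{-c}.
\end{equation}
Since $p^{-c}\ll q^{-3/2}$, part (b) follows. The upper bound on $\lambda$ was used only to bound the mass of $\Pi$ outside the ball.

\emph{Step 5: individual models.} Let $|u_2|=i\ge0$. Since $p^{2/3}\le S/(mz^2)$, Lemma \ref{lem:ext}(a) bounds the mass of \eqref{fact} on the model $t\cup u$ by
\[
O_p(1)\,b_\ell\,p^{2i/3}\prod_{j\in u_1}B_j\le O_p(1)\,b_\ell\,\{O_p(1)S/z^2\}^\ell/\ell!.
\]
The mass on $t$ is $\asymp_p1$. Lemma \ref{lem:w}(a) and \eqref{reltail} now give \eqref{ratio}.
\end{proof}

\begin{lemma}\label{lem:crit}
Each of the four criteria equals its reduced criterion, plus a term that does not depend on $(\lambda,H)$, plus $O_p(q^{-1/2})$. For $\LOO$, the term free of $(\lambda,H)$ is $-L_{[n]}(\beta_0)+O_p(1)$. If the posteriors are conditioned on $\|h\|\le R$, no upper bound on $\lambda$ is needed.
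\end{lemma}

\begin{proof}
By Lemma \ref{lem:dec}(a), conditioning on $\|h\|\le R$ changes each criterion by $O_p(ne^{-q})$, which is negligible. Let $\Pi$ now denote the conditioned posterior, and put $\bar h=\Pi(h)$. On the ball, $\Delta_i=\varepsilon_id_i+O(d_i^2)=o(1)$. A cumulant expansion gives
\[
\log\Pi(e^{\pm\Delta_i})=\pm\Pi(\Delta_i)+\tfrac12\varepsilon_i^2{\rm Var}_\Pi(d_i)+O\{(\log n)^{3/2}\Pi(|d_i|^3)\}.
\]
The remainders sum to $O(z^3q^{-3/2})=O(q^{-3/4})$.

For $b\ge2$, the $L^b$ norm of $\varepsilon_i^2x_{ij}x_{ij'}$ is at most $Cb^2$. Apply the Marcinkiewicz--Zygmund inequality with $b=\log p$, followed by a union bound. Whp, all entries of $(|D'|\cI)^{-1}\sum_{i\in D'}\varepsilon_i^2x_ix_i^\top-G$ are then at most $Cz^5/\sqrt n$ in absolute value. Multiplying by $\|h\|_1^2\le Cmq$ again gives $O(q^{-3/4})$. Together with \eqref{lan}, this yields
\[
\sum_{i\in D'}\log\Pi(e^{\pm\Delta_i})
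=\pm\Pi\Big(\kappa'h^\top\Xi_{D'}-\frac{\kappa'^2}{2}h^\top Gh\Big)
+\frac{\kappa'^2}{2}\big\{\Pi(h^\top Gh)-\bar h^\top G\bar h\big\}+O_p(q^{-3/4}).
\]
Thus, apart from $-L_{[n]}(\beta_0)+O_p(q^{-3/4})$, the criteria are built from the following terms:
\begin{align*}
&\tfrac12\kappa^2\bar h^\top G\bar h-\kappa\bar h^\top\Xi_{D_v}&&\text{for fold $v$ of $\CV_K$ and $\CV_K^{\rm mean}$},\\
&\tfrac12\kappa^2\Pi(h^\top Gh)-\kappa\bar h^\top\Xi_{D_v}&&\text{for fold $v$ of $\CV_K^{\rm avg}$},\\
&\Pi(h^\top Gh-h^\top\Xi_{[n]})-\tfrac12\bar h^\top G\bar h&&\text{for }\LOO.
\end{align*}
For $\CV_K^{\rm mean}$ and $\CV_K^{\rm avg}$, this follows directly from \eqref{lan}.

For sparse $h,h'$ in the ball, $h^\top\Xi_{D'}$ and $h^\top Gh'$ are $O(q)$. By Lemma \ref{lem:dec}(a,b), replacing $\Pi$ by $Q$ therefore costs $O_p(q^{-1/2})$. Under $Q$, the terms involving only $h_t$ are $O_p(1)$ and do not depend on $(\lambda,H)$. The cross terms between $t$ and $J$ are $O_p(\delta q^2)$. On $J$, replacing the scores by $\xi^v$ or $Z^0$ costs $O_p(q^{-2})$. This proves the claim for the three $K$-fold criteria.

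For $\LOO$, \eqref{adj} gives $Q(h_J^\top Gh_J)=Q(\|h_J\|^2)+O_p(q^{-2})$. Integration by parts gives
\[
\int(b-x)\,b^{2r+1}e^{bx-b^2/2}\,db=(2r+1)B(x).
\]
Hence $Q(h_j^2-h_jZ^0_j\mid u)=2\alpha$ for each $j\in u$. It follows that $Q(\|h_J\|^2-h_J^\top Z^0)=2\alpha Q(\ell)$, which gives $\cC_{\rm loo}$.
\end{proof}

\end{document}
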